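# Minimax Accuracy of Rule-of-Thumb Learning in Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $m$ agents on a strongly connected network who track a random walk from noisy private signals. Each agent keeps one belief and updates it by a convex combination of his belief, his neighbors' beliefs and his signal. The signal weight is common to all agents, and all weights may be tuned to the network and the noise levels. Normalize the signal variance to one, and let $q$ be the innovation variance. The bound of Acemoglu, Nedić and Ozdaglar on the long-run mean square error is at best of order $\sqrt q$. We determine, up to absolute constants and for all $m$ and $q$, the smallest error that can be guaranteed to every agent on the worst network. It is the centralized error $q+\sqrt{q/m}$ plus a penalty that does not depend on $m$. Over directed networks the penalty is $q^{3/5}$. Constant weights attain it, and time-varying weights cannot reduce it. Over undirected networks, periodic weights reduce the penalty to $(q\ln(2+1/q))^{2/3}$, and the path shows that this is sharp, including the logarithm. No network admits a penalty of smaller order than $q^{2/3}$. We also obtain convergence rates when the innovation variance decays as $k^{-\mu}$ with $0<\mu<2$.**

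## I. Introduction

People who follow a changing quantity, such as a price or the quality of a product, often do little more than average what they see with what their contacts believe. It is natural to ask how much accuracy such a rule of thumb loses, and how much of the loss is due to the network.

Acemoglu, Nedić and Ozdaglar [1] introduced a model for this question in which the state is a random walk. Let the signal noise have variance one and the innovations have variance $q$. Their main result [1, Proposition 2] bounds the long-run mean square error of every agent by $\alpha+q/\alpha$, where $\alpha$ is the weight on signals. It also gives convergence, without a rate, under diminishing innovations. The bound is at least $2\sqrt q$, which an isolated agent already achieves when $q$ is small. By comparison, an observer of all past signals of $m$ agents has error of order

$$\kappa=q+\sqrt{q/m}.$$

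The dependence on the topology and the rates of convergence are left open in [1].

In this paper, we find the best guarantee that these rules can give to every agent when the weights are chosen for the network and for $q$. With $\Lambda=\ln(2+1/q)$, the optimal errors are as follows, up to absolute constants and for all $m\ge1$ and $q>0$.

| Strongly connected network on $m$ agents | Constant weights | Time-varying weights |
|---|---|---|
| Worst directed | $\kappa+q^{3/5}$ | $\kappa+q^{3/5}$ |
| Worst undirected | $\kappa+q^{3/5}$ | $\kappa+(q\Lambda)^{2/3}$ |
| Best | $\kappa+q^{2/3}$ | $\kappa+q^{2/3}$ |

Two conclusions stand out. First, within the class of constant weight rules of [1], the exponent $1/2$ improves to $3/5$ on every sufficiently large strongly connected network. No assumption on degrees, symmetry or spectral gaps is needed. Second, when links are reciprocal and weights may vary over time, the topology matters by a factor of order at most $\Lambda^{2/3}$. The path loses exactly this factor once $m$ is large.

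In the learning literature, the closest work is that of Shahrampour, Rakhlin and Jadbabaie [2], who express the average steady-state error through the spectrum of a given symmetric weight matrix. The exponent $2/3$ for the complete graph, and $3/5$ for a long cycle with uniform weights, can be read off from their formula. What is new here is the guarantee on all networks and the matching lower bounds over all weights. Frongillo, Schoenebeck and Tamuz [3] and Dasaratha, Golub and Hak [4] show that averaging rules fall short of efficient benchmarks even in large, well connected populations. Our lower bound for the best network is a quantitative form of that obstruction. Carli, Chiuso, Schenato and Zampieri [5] study the joint choice of the gain and the weight matrix on a given graph, a problem that is nonconvex in general.

Our methods are related to work on consensus and on random walks. Noisy consensus has been analyzed through hitting times and effective resistances [6], [7]. We need a bound at every node of an arbitrary directed graph, and we obtain it by combining a fixed point argument with De Giorgi's truncation method [8]. Our periodic rule uses the standard gather-and-distribute averaging procedure (see [9]) at several scales, as in multiscale gossip [10]. The logarithm is connected with unpredictable paths [11]–[13]. Häggström and Mossel [12] constructed nearest-neighbor processes that are hard to predict by sharing a fixed budget among scales, and our schedule uses the same idea. Hoffman [13] proved that their construction is optimal. His bound allows a different conditioning history for each horizon, whereas we need a single history that works for many horizons at once.

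Section II describes the model. Section III proves the upper and lower bounds and combines them in Proposition 4. Section IV concludes.

Regarding notation, $B'$ is the transpose of $B$ and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants. We write $x\lesssim y$ when $x\le Cy$, and $x\asymp y$ when $x\lesssim y\lesssim x$.

## II. Model

The agents are the $m$ vertices of a directed graph $G$, where $i\to j$ means that $i$ observes $j$. The graph is *undirected* if this relation is symmetric. A row-stochastic matrix $B$ is *admissible* if $B_{ij}>0$ only when $j=i$ or $i\to j$.

The state and the signals are
$$\theta(k+1)=\theta(k)+\nu(k),\qquad s_i(k)=\theta(k)+\nu_i(k).$$
A *rule* is a deterministic sequence of signal weights $\alpha(k)\in[0,1]$ and admissible matrices $B(k)$. The vector of beliefs follows
$$x(k+1)=(1-\alpha(k))B(k)x(k)+\alpha(k)s(k).\tag{1}$$
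This is the update of [1] with weight matrix $(1-\alpha(k))B(k)+\alpha(k)I$, except that we let this matrix vary over time and allow zero signal weights. A rule is *constant* if $\alpha(k)$ and $B(k)$ do not depend on $k$.

Let $e_i(k)=x_i(k)-\theta(k)$. The *risk* of a rule is
$$\limsup_{k\to\infty}\ \max_i E[e_i(k)^2].$$
We write $R(G)$ for the infimum of the risk over all rules, and $R_c(G)$ for the infimum over constant rules.

## III. Accuracy of Beliefs

We use two assumptions.

**Assumption 1:** *The graph $G$ is strongly connected.*

**Assumption 2:** *The variables $\nu(k)$ and $\nu_i(k)$ have zero mean and are uncorrelated with one another and with the initial errors. Moreover, $E[\nu_i(k)^2]=1$, $E[\nu(k)^2]=q>0$, and $M_0=\max_iE[e_i(0)^2]<\infty$.*

The normalization loses nothing. For variances $\sigma_a^2$ and $\sigma_n^2$ as in [1], take $q=\sigma_n^2/\sigma_a^2$ and multiply all errors by $\sigma_a^2$. Our upper bounds need only upper bounds on the variances. The Kalman predictor based on all past signals has steady-state error $(q+\sqrt{q^2+4q/m})/2\asymp\kappa$.

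The first lemma is the usual duality between averaging and random walks. The *walk from $(i,k)$* starts at $X_0=i$, and $X_{t+1}$ is drawn from row $X_t$ of $B(k-1-t)$. Let $p_t$ be the law of $X_t$. We mark the walk as killed at step $t$ with probability $\alpha(k-1-t)$, and let $\zeta$ be the first such step. Put
$$g_t=P(\zeta\ge t),\qquad w_t(j)=P(\zeta=t,\ X_t=j).$$
Then $g_t=\prod_{r<t}(1-\alpha(k-1-r))$ and $w_t=g_t\,\alpha(k-1-t)\,p_t$.

**Lemma 1:** *Let Assumption 2 hold. Then*
$$E[e_i(k)^2]=I_k+\sum_{t<k}\big(\|w_t\|^2+qg_t^2\big),\qquad 0\le I_k\le g_k^2M_0.\tag{2}$$
*The same holds when each agent $j$ has his own signal weight $\alpha_j(k)$, with killing probability $\alpha_{X_t}(k-1-t)$.*

*Proof:* Subtracting the state from (1) and iterating gives
$$e_i(k)=\sum_jP(\zeta\ge k,X_k=j)\,e_j(0)+\sum_{t<k}\Big(\sum_jw_t(j)\nu_j(k-1-t)-g_t\nu(k-1-t)\Big).$$
The noise terms are uncorrelated with each other and with the first sum. The coefficients in the first sum are nonnegative and add up to $g_k$. ■

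Note that $\|p_t\|^2$ is the probability that two independent copies of the walk collide at step $t$.

### A. Constant weight rules

For a strongly connected graph $H$ on $n$ vertices, let $\mathcal K$ be the set of admissible doubly stochastic matrices whose diagonal entries are at least $1/2$. For $B\in\mathcal K$, define
$$D_B(f)=\sum_{i,j}B_{ij}(f_i-f_j)^2.$$

**Lemma 2:** *Let $n\ge2$. For every ordering of the vertices of $H$, there is $B\in\mathcal K$ such that*
$$(f_i-f_j)^2\le32n\,D_B(f)\quad\text{for all }f,i,j,\tag{3}$$
*and, for every proper initial segment $S$ of the ordering,*
$$\max_if_i^2\le16\sqrt{n|S|}\,D_B(f)\quad\text{for all }f\text{ vanishing outside }S.\tag{4}$$

*Proof:* Fix a nonempty proper set $S$. Give each vertex of $S$ a parent, namely the next vertex on a shortest directed path to the complement of $S$. Following parents defines a *route* from each vertex out of $S$. Let $N(v)$ be the number of vertices whose route passes through $v$, including $v$ itself.

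Choose a vertex whose parent lies outside $S$, with probability proportional to $N$. Then repeatedly choose a child with probability proportional to $N$, until a leaf is reached. Let $\varphi(v)$ be the probability that $v$ is chosen. At the top, $N(v)/\varphi(v)=|S|$. For a child $u$ of $v$,
$$\frac{N(u)}{\varphi(u)}=\frac{N(v)}{\varphi(v)}-\frac1{\varphi(v)}.$$
By telescoping, the sum of $1/\varphi$ over the vertices of $S$ on any route is at most $|S|$.

Complete the route of the random leaf to a closed walk by a simple return path. This walk leaves each vertex at most twice. For $u\ne v$, let $B^S_{uv}$ be one quarter of the expected number of traversals of $u\to v$, and fill in the diagonal. Then $B^S\in\mathcal K$, and the edge from $v$ to its parent has weight at least $\varphi(v)/4$. The Cauchy–Schwarz inequality along a route gives
$$\max_if_i^2\le4|S|\,D_{B^S}(f)\quad\text{for }f\text{ vanishing outside }S.$$

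Now let $S_r$ consist of the first $\lfloor(n-1)4^{-r}\rfloor$ vertices, and set $B=\sum_{r\ge0}2^{-r-1}B^{S_r}$, where $B^\emptyset=I$. If $f$ vanishes outside $S_r$, then
$$\max_if_i^2\le8(n-1)2^{-r}D_B(f).$$
For (4), take the largest $r$ with $|S|\le(n-1)4^{-r}$, so that $2^{-r}\le2\sqrt{|S|/(n-1)}$. For (3), take $r=0$ and subtract from $f$ its value at the last vertex. ■

The next lemma is the key to directed networks. We choose the ordering in Lemma 2 so that the vertices with the most collisions come first. Since the collisions depend on the matrix, this requires a fixed point.

**Lemma 3:** *For every strongly connected $H$ on $n$ vertices and every $\gamma\in[0,1)$, there is $B\in\mathcal K$ such that*
$$h_i:=\sum_{t\ge0}\gamma^t\sum_j(B^t)_{ij}^2\le\frac1{n(1-\gamma)}+1152\,n\qquad\text{for all }i.$$

*Proof:* The case $n=1$ is immediate, so let $n\ge2$. For $B\in\mathcal K$, put $W=\sum_t\gamma^tB^t(B^t)'$, so that $h_i=W_{ii}$.

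Let $\Gamma(B)$ be the set of matrices in $\mathcal K$ that satisfy (3), and that satisfy (4) for every proper set of the form $S=\{i:h_i>\lambda\}$. This set is nonempty by Lemma 2. It is convex because the conditions are linear in the matrix. The correspondence $\Gamma$ has a closed graph. Indeed, $h$ is continuous in $B$, and a superlevel set of $h$ remains a superlevel set under small perturbations of $h$.

Kakutani's theorem [14] states that a correspondence from a nonempty compact convex Euclidean set to itself, with closed graph and nonempty convex values, has a fixed point. Fix $B\in\Gamma(B)$.

For a real $\lambda$, let $F_{ij}=\max(W_{ij}-\lambda,0)$. Since $W=I+\gamma BWB'$ and $W$ has nonnegative entries, we have
$$W_{ij}-\lambda\le(I+BFB')_{ij}.$$
Multiply by $F_{ij}$ and sum. Because $B\otimes B$ is doubly stochastic, the result is
$$\frac12\sum_{i,j,u,v}B_{iu}B_{jv}(F_{ij}-F_{uv})^2\le\sum_iF_{ii}.$$
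Keeping the terms with $u=i$, and writing $F_i$ for the $i$-th row of $F$, we obtain
$$\sum_iD_B(F_i)\le4\sum_iF_{ii}.\tag{5}$$

First take $\lambda=1/(n(1-\gamma))$, which is the mean of each row of $W$. Every row of $F$ then has a zero entry. By (3) and (5), $\sum_iF_{ii}^2\le128n\sum_iF_{ii}$. Hence
$$\min_ih_i\le\frac1{n(1-\gamma)}+128n.\tag{6}$$

It remains to bound $\delta_0=M-\min_ih_i$, where $M=\max_ih_i$. For $0<\delta\le\delta_0$, the set $S(\delta)=\{i:h_i>M-\delta\}$ is nonempty and proper. Denote its size by $s(\delta)$, and take $\lambda=M-\delta/2$.

Since $W$ is positive semidefinite, $W_{ij}\le(h_i+h_j)/2$. Thus every row of $F$ vanishes outside $S(\delta)$. By (4), (5) and the Cauchy–Schwarz inequality,
$$\sum_iF_{ii}^2\le64\sqrt{ns(\delta)}\sum_iF_{ii}\le64\sqrt n\,s(\delta)\Big(\sum_iF_{ii}^2\Big)^{1/2}.$$
On $S(\delta/4)$ we have $F_{ii}>\delta/4$. Therefore $u(\delta)=s(\delta)/\delta^2$ satisfies
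$$u(\delta/4)\le2^{20}n\,u(\delta)^2.$$
If $\delta_0\ge2^{10}n$, then $u(\delta_0)\le2^{-20}/n$, and by induction $u(4^{-r}\delta_0)\le2^{-20}/n$ for all $r$. This contradicts $u(\delta)\ge\delta^{-2}$. Hence $\delta_0<2^{10}n$, and (6) completes the proof. ■

**Proposition 1:** *Let Assumptions 1 and 2 hold. For every $T\ge2$, there is a constant rule with $\alpha=1/T$ such that, for all $i$ and $k$,*
$$E[e_i(k)^2]\le e^{-2k/T}M_0+qT+C\Big(\frac1{mT}+\frac1{T^{3/2}}\Big).$$
*The rule can be chosen to put positive weight on every link, as required in [1].*

*Proof:* Put $\gamma=(1-1/T)^2$, so that $\sum_t\gamma^t\le T$. By Lemma 1, it suffices to find $B$ such that, from every starting vertex,
$$\sum_t\gamma^t\|p_t\|^2\lesssim T/m+\sqrt T.\tag{7}$$
We use two elementary facts. Every probability of the binomial$(t,1/2)$ law is at most $(t+1)^{-1/2}$, and $\sum_t\gamma^t(t+1)^{-1/2}\le3\sqrt T$.

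Let $n_0=\min(m,\lceil\sqrt T\rceil)$. We first build a *core* of agents who put weight only on one another.

Suppose that $G$ has a simple directed cycle of length $n\ge n_0$. Take it as the core, with weight $1/2$ on oneself and $1/2$ on one's successor. The superlevel sets of a binomial law are intervals, so each residue class modulo $n$ has probability at most $1/n+(t+1)^{-1/2}$. This gives (7) for starting vertices in the core.

Otherwise, start from a single vertex and repeatedly add a simple cycle through an edge that leaves the current set. Stop when there are at least $n_0$ vertices. The result is a strongly connected core with $n_0\le n<2n_0$ vertices. Lemma 3 supplies weights for which (7) holds in the core.

Each agent outside the core puts weight $1/2$ on himself and $1/2$ on the next vertex of a shortest path to the core. Consider two independent walks from any vertex. Outside the core, the position of a walk is determined by a binomial count, so the expected discounted number of collisions there is at most $3\sqrt T$. For collisions inside the core, apply the strong Markov property at the first such collision. Their expected discounted number is at most the maximum of the left side of (7) over the core. This proves (7).

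Finally, the left side of (7) is continuous in $B$. A sufficiently small perturbation makes every admissible entry positive and at most doubles the constant. ■

### B. Periodic rules

On an undirected network, agents can do better by occasionally ignoring their signals while they average over large groups.

**Proposition 2:** *Let Assumptions 1 and 2 hold, and let $G$ be undirected. For every $T\ge2$, there is a periodic rule with $\alpha(k)\in\{0,1/T\}$ such that, for all $i$ and $k$,*
$$E[e_i(k)^2]\le e^{-2k/(5T)}M_0+13qT+C\Big(\frac1{mT}+\frac{\ln^2T}{T^2}\Big).$$

*Proof:* Let $N=\lfloor\log_2\min(m,T)\rfloor$, $d=N+1$ and $\gamma=(1-1/T)^2$.

For $1\le\ell\le N$, choose a maximal family of disjoint connected sets with exactly $2^\ell$ vertices each. Every component of the remainder has fewer than $2^\ell$ vertices, and we attach it to an adjacent set of the family. This partitions $G$ into clusters. Each cluster has at least $2^\ell$ vertices and a spanning tree of depth at most $2^{\ell+1}$.

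A *level-$\ell$ averaging* lasts $2^{\ell+2}$ periods and uses $\alpha=0$. From the deepest layer upward, each agent replaces his belief by a weighted average, with weight one on himself and weight equal to the subtree size on each child. The root then holds the cluster mean, which is copied down the tree. Every step is admissible. The product of the steps is doubly stochastic and has all entries at most $2^{-\ell}$.

An *active step* uses $B=I$ and $\alpha=1/T$. The rule performs active steps numbered $1,2,\dots$. After active step $r$, it pauses to perform a level-$\ell$ averaging for every $\ell\in\{1,\dots,N\}$ such that $d2^\ell$ divides $r$.

The first $r$ active steps and their pauses last at most $r(1+4N/d)\le5r$ periods. Hence $g_k^2\le e^{-2k/(5T)}$.

Fix $k$, and define the *age* of an earlier period as the number of active steps after it and before time $k$. A period of age $u$ has $g_t^2=\gamma^u$ in (2). The periods of age at most $u$ consist of at most $u+1$ consecutive active steps and their pauses. Their number is at most
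$$(u+1)+\sum_{\ell=1}^N\Big(\frac{u+1}{d2^\ell}+1\Big)2^{\ell+2}\le5(u+1)+8T.$$
Therefore
$$\sum_tg_t^2\le\sum_{u\ge0}(1-\gamma)\gamma^u\big(5(u+1)+8T\big)\le13T.$$

Only active steps contribute to $\sum_t\|w_t\|^2$. Before reaching the active step of age $u$, the walk crosses the complete pauses of $u$ consecutive active steps. If $u\ge d2^\ell$, one of these pauses contains a level-$\ell$ averaging. From there on, the walk's law is multiplied only by doubly stochastic matrices, one for each complete averaging, so its entries remain at most $2^{-\ell}$. Thus $\|p_t\|^2\le2^{-N}+2d/u$ at the active step of age $u\ge1$. It follows that
$$T^2\sum_t\|w_t\|^2\le1+2^{-N}T+2d\sum_{u\ge1}\frac{\gamma^u}u\lesssim\frac Tm+\ln^2T.$$
Lemma 1 now gives the result. ■

### C. Lower bounds

The next lemma shows that the squared logarithm in Proposition 2 cannot be avoided on a path. Its proof gains slope by moving to steeper subintervals. This idea appears in Hoffman's theorem [13] and in the martingale analogue of Bourgain's theorem on radial variation [15]. An additional argument is needed because our choice of subintervals looks into the future. We make no effort to optimize constants, and we fix $K=2^{8192}$.

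**Lemma 4:** *Let $X_0,\dots,X_{K^N}$ be an integer-valued process with $X_0$ fixed and $|X_{t+1}-X_t|\le1$, and let $\mathcal F_t$ be its natural filtration. Let $a_0,\dots,a_{K^N-1}$ be nonnegative numbers with mean $\bar a$. Then there are a time $s$ and a history up to $s$, of positive probability, on which*
$$\sum_{t=s}^{K^N-1}a_t^2\sum_xP(X_t=x\mid\mathcal F_s)^2\ge c\,\bar a^2N^2.\tag{8}$$

*Proof:* We may assume $\bar a>0$. A *block* is a $K$-adic interval $Q=[r,r+|Q|)$ of integers, and its *children* are its $K$ equal parts. Write $a_Q$ for the mean of $a$ on $Q$.

*Step 1: Regularizing the weights.* Let $A_\ell$ be the largest value of $a_Q$ over blocks of length $K^\ell$. This sequence is nonincreasing and $A_N=\bar a$. Hence, for some $j\ge0$, at least $(N+1)2^{-j-1}$ consecutive indices satisfy $2^j\bar a\le A_\ell<2^{j+1}\bar a$.

Suppose there are $n+1$ such indices, and relabel them as *levels* $0,\dots,n$. Restrict attention to a level-$n$ block of largest mean $A$, called the root, and divide the weights by $A$. The root now has mean one, and all blocks of levels $0,\dots,n$ have mean at most two. Since $A(n+1)\ge\bar aN/2$, it suffices to bound the left side of (8) from below by $c(n+1)^2$. If $n=0$, choose $s$ with $a_s\ge1$ and keep the term $t=s$. From now on, let $n\ge1$.

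*Step 2: A random descent.* Put $Y_t=X_t+4\sum_{r<t}a_r$. For a block $Q=[r,r+|Q|)$, let
$$y_Q=\frac{Y_{r+|Q|}-Y_r}{|Q|}\in[-1,9].$$
For blocks of positive level, let
$$\beta_Q=\frac1K\sum_{Q'\text{ child of }Q}|y_{Q'}-y_Q|.$$

Given the whole path, choose nested blocks $Q_n\supset\dots\supset Q_0$, starting at the root. At each stage, give probability $3/(2K)$ to each of the $K/2$ children with the largest slopes $y$, and $1/(2K)$ to each of the others. Ties are broken by position. Write $\hat E$ for expectation over the path and the descent.

The expected increase in slope at a stage is half the mean absolute deviation of the children's slopes about a median. This is at least $\beta_Q/4$. Since the root has slope at least $3$,
$$\sum_{\ell=1}^n\hat E\beta_{Q_\ell}\le24,\qquad \hat Ey_{Q_\ell}\ge3\quad\text{for all }\ell.\tag{9}$$
As $y_Q\le1+4a_Q$, we get $\hat Ea_{Q_\ell}\ge1/2$. As $a_Q\le2$, the event $a_{Q_\ell}\ge1/4$ has probability at least $1/8$.

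*Step 3: Most selected blocks are straight.* For a block $Q$ of level $\ell\ge1$, let $L_Q$ be the affine function that agrees with $Y$ at the two endpoints of the first child of $Q$. Define
$$\Delta_Q=|Q|^{-2}\sum_{t\in Q}a_t\,|Y_t-L_Q(t)|.$$
Let $Y^{(j)}$ be the linear interpolation of $Y$ between the endpoints of level-$j$ blocks. We have the following three estimates:

- On $Q$, $|Y^{(\ell)}-L_Q|\le K|Q|\beta_Q$.
- On a block $Q'$ of level $j\ge1$, $|Y^{(j-1)}-Y^{(j)}|\le|Q'|\beta_{Q'}$.
- On a block $Q'$ of level $0$, $|Y-Y^{(0)}|\le18|Q'|$.

Since all block means of $a$ are at most two,
$$\Delta_Q\le2K\beta_Q+2\sum_{j=1}^\ell K^{j-\ell}\,\bar\beta_j(Q)+36K^{-\ell},$$
where $\bar\beta_j(Q)$ is the average of $\beta$ over the level-$j$ blocks inside $Q$.

Given the path and $Q_\ell$, each level-$j$ block inside $Q_\ell$ is selected with probability at least $(2K)^{j-\ell}$. Thus $\hat E\bar\beta_j(Q_\ell)\le2^{\ell-j}\hat E\beta_{Q_j}$. By (9),
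$$\sum_{\ell=1}^n\hat E\Delta_{Q_\ell}\le24(2K+4)+\frac{36}{K-1}\le60K.$$
Call $Q$ *straight* if $\Delta_Q\le\tau:=2^{17}K/n$. By Markov's inequality, the expected number of blocks among $Q_1,\dots,Q_n$ that are not straight is at most $n/2048$.

*Step 4: Straightness is rarely a surprise.* Put $\varepsilon=1/(4K)$. Call a block $Q=[r,r+|Q|)$ of positive level *surprising* if it is straight, but $P(Q\text{ is straight}\mid\mathcal F_t)<\varepsilon$ for some $t\in Q$. This event belongs to $\mathcal F_{r+|Q|}$. Stopping at the first such $t$ shows that
$$P(Q\text{ is surprising}\mid\mathcal F_r)\le\varepsilon.$$

Set $Z_Q=1$ at level $0$. At higher levels, let $\bar Z_Q$ be the average of $Z$ over the children of $Q$. Set $Z_Q=\sqrt K\,\bar Z_Q$ if $Q$ is surprising, and $Z_Q=\bar Z_Q$ otherwise. We claim that, at level $\ell$,
$$E[Z_Q\mid\mathcal F_r]\le2^\ell,\qquad E[Z_Q^2\mid\mathcal F_r]\le K4^\ell.\tag{10}$$

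This is clear at level $0$. Assume it at level $\ell-1$. Split each child's $Z$ into its conditional mean at the child's left endpoint and a martingale difference. The average of the conditional means lies in $[0,2^{\ell-1}]$. By orthogonality, the average of the $K$ martingale differences has conditional second moment at most $4^{\ell-1}$. Thus $E[\bar Z_Q^2\mid\mathcal F_r]\le4^\ell$, which gives the second inequality. The first follows from the Cauchy–Schwarz inequality:
$$E[Z_Q\mid\mathcal F_r]\le2^{\ell-1}+\sqrt{K\varepsilon}\,2^\ell=2^\ell.$$

Let $U$ be the number of surprising blocks among $Q_1,\dots,Q_n$. Given the path, $Z_{Q_n}$ is the mean of $K^{U/2}$ under a uniform descent. Our descent has density at most $(3/2)^n$ with respect to the uniform one. Hence (10) gives $\hat EK^{U/2}\le3^n$. By Jensen's inequality,
$$\hat EU\le\frac{2n\log_23}{8192}\le\frac n{2048}.$$

*Step 5: Counting collisions.* Call a level $\ell\ge1$ *good* if

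1. $a_{Q_\ell}\ge1/4$;
2. $Q_{\ell-1}$ is one of the children numbered $2,\dots,K/16$;
3. $Q_\ell$ is straight and not surprising.

The first two conditions hold together with probability at least $\frac18\cdot\frac1{64}$. By Steps 3 and 4, the expected number of good levels is at least $n/1024$. At most $\log_Kn\le n/8192$ positive levels have blocks shorter than $n$. We can therefore fix an outcome of positive probability with at least $n/2048$ good levels for which $|Q_\ell|\ge n$. Let $s$ be the left endpoint of $Q_0$, and condition only on the history of this outcome up to time $s$.

Take one of these levels. Write $Q=Q_\ell$, and let $J$ be the part of $Q$ after $Q_{\ell-1}$. Conditions 1 and 2 give
$$\sum_{t\in J}a_t\ge|Q|/4-|Q|/8=|Q|/8.$$
Condition 2 also shows that $L_Q$ is determined by the history. By condition 3, $P(Q\text{ is straight}\mid\mathcal F_s)\ge\varepsilon$.

When $Q$ is straight, the times at which $|Y_t-L_Q(t)|>16\tau|Q|$ have total weight at most $|Q|/16$. Consequently,
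$$\sum_{t\in J}a_t\,P\big(|Y_t-L_Q(t)|\le16\tau|Q|\ \big|\ \mathcal F_s\big)\ge\varepsilon|Q|/16.$$
Since $Y_t-X_t$ is deterministic, the left side is a sum of terms $a_tP(X_t=x\mid\mathcal F_s)$ over at most $|Q|(32\tau|Q|+1)\le33\tau|Q|^2$ pairs $(t,x)$. By the Cauchy–Schwarz inequality, the times in $J$ contribute at least
$$\frac{(\varepsilon/16)^2}{33\tau}\gtrsim n$$
to (8). The sets $J$ of different levels are disjoint and lie after $s$. Summing over the chosen levels gives a lower bound $cn^2$. ■

**Proposition 3:** *Let Assumption 2 hold, and let $m\ge1$ and $q>0$.*

*(a) Every network satisfies $R(G)\gtrsim\kappa+q^{2/3}$.*

*(b) Some strongly connected network on $m$ agents, which may depend on $q$, satisfies $R(G)\gtrsim q^{3/5}$.*

*(c) The undirected path satisfies $R_c(G)\gtrsim q^{3/5}$.*

*(d) The undirected path satisfies $R(G)\gtrsim(q\Lambda)^{2/3}$.*

*Parts (a) and (b) remain true if signal weights may differ across agents.*

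*Proof:* Fix a rule of finite risk, and let $v$ be any number larger than its risk. We work at times so late that every mean square error involved is at most $v$. Put $T=\lceil4v/q\rceil$. Lemma 1 has the following consequences.

- (i) We have $v\ge q$, so $T\le5v/q$. Every signal weight is at most $\sqrt v$. Both facts come from the term $t=0$ of (2).
- (ii) Every walk is killed before step $T$ with probability at least $1/2$, because $qTg_T^2\le v$.
- (iii) A walk is killed in a given set of $n$ pairs $(t,j)$ with probability at most $\sqrt{nv}$, by the Cauchy–Schwarz inequality.

(a) Facts (i) and (ii) give $1/2\le T\sqrt v$, so $v^{3/2}\ge q/10$. Facts (ii) and (iii) give $1/2\le\sqrt{mTv}$, so $v^2\ge q/(20m)$. Together with $v\ge q$, this proves (a).

(b) Let $L=\lceil q^{-1/5}\rceil$. If $q\ge1$ or $m\le L$, then $\kappa\gtrsim q^{3/5}$ and (a) suffices. Otherwise, take a directed path $u_1\to\dots\to u_L$ and $m-L$ further vertices $z$, each with edges $u_L\to z\to u_1$. Call these further vertices *outer*.

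By (iii), the walk is killed on the path before step $T$ with probability at most $\sqrt{LTv}$. Cover its visits to outer vertices by windows of $L$ steps, each beginning at the first visit not yet covered. At most $T/L+1$ windows begin before step $T$. During a window, the only outer vertex within reach is the one at which the window began. By the Markov property and (iii), the conditional probability of being killed there during the window is at most $\sqrt{Lv}$. Thus, with $\xi=vq^{-3/5}$,
$$\tfrac12\le\sqrt{LTv}+(T/L+1)\sqrt{Lv}\lesssim\xi+\xi^{3/2}+\xi^{1/2}.$$
Hence $\xi\gtrsim1$.

(c) Identify the path with $\{1,\dots,m\}$. Finite risk requires $\alpha>0$. Let $\pi$ be a stationary distribution of $B$. The stationary flows across each edge balance, so the chain is reversible.

We use Ball's Markov type argument [16]. Since $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, the spectral theorem gives
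$$E_\pi(X_t-X_0)^2\le tE_\pi(X_1-X_0)^2\le t.$$
So $|X_t-X_0|\le2\sqrt t$ with probability at least $3/4$. By the Cauchy–Schwarz and Jensen inequalities, the $\pi$-average of $\|p_t\|^2$ over starting vertices is at least $(3/4)^2/(4\sqrt t+1)$. Lemma 1 then yields
$$v\gtrsim\alpha^2\sum_{t\ge0}\frac{(1-\alpha)^{2t}}{\sqrt{t+1}}+\frac q\alpha\gtrsim\alpha^{3/2}+\frac q\alpha\gtrsim q^{3/5}.$$

(d) If $q$ exceeds a small absolute constant, the claim follows from $v\ge q$. For smaller $q$, it is also immediate when $v\ge\sqrt q$. In the remaining case, let $K^N$ be the largest power of $K$ not exceeding $1/(2\sqrt v)$. Then $N\gtrsim\Lambda$, and $K^N\le T$ by the proof of (a).

By (ii), the signal weights of $T$ consecutive periods add up to at least $1/2$. These periods can be covered by at most $2T/K^N$ windows of length $K^N$. Some window therefore has mean signal weight $\bar a\ge1/(4T)$.

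Apply Lemma 4 to a walk that runs backward through this window, taking for $a_t$ the signal weights it meets. Given the resulting history, the rest of the walk is the walk from agent $X_s$ at the corresponding time. By (i), its survival probabilities stay at least $1/2$ throughout the window. Lemma 1, applied to this agent and time, gives
$$v\gtrsim\bar a^2N^2\gtrsim q^2\Lambda^2/v^2.$$
Thus $v\gtrsim(q\Lambda)^{2/3}$.

In each part, we conclude by letting $v$ decrease to the risk. ■

### D. Main result

We now combine the bounds. Let
$$\Phi_{\rm dir}(m,q)=\kappa+q^{3/5},\qquad\Phi_{\rm und}(m,q)=\kappa+(q\Lambda)^{2/3}.$$

**Proposition 4:** *Let Assumptions 1 and 2 hold.*

*(a) (Persistent Innovation) Uniformly in $m\ge1$ and $q>0$, with $G$ ranging over strongly connected networks on $m$ agents,*
$$\max_GR(G)\asymp\max_GR_c(G)\asymp\max_{G\text{ undirected}}R_c(G)\asymp\Phi_{\rm dir}(m,q),$$
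$$\max_{G\text{ undirected}}R(G)\asymp\Phi_{\rm und}(m,q),$$
$$\min_GR(G)\asymp\min_GR_c(G)\asymp\kappa+q^{2/3}.$$

*(b) (Diminishing Innovation) Suppose instead that $E[\nu(k)^2]\le q(k):=q_0(k+1)^{-\mu}$, where $q_0>0$ and $0<\mu<2$. There is a rule with $\alpha(k)\to0$ and time-varying $B(k)$ such that*
$$\max_iE[e_i(k)^2]\lesssim\Phi_{\rm dir}(m,q(k))\qquad\text{for all }k\ge k_1.$$
*Here $k_1$ depends only on $q_0$, $\mu$ and $M_0$, and not on $m$ or $G$. If $G$ is undirected, $\Phi_{\rm dir}$ can be replaced by $\Phi_{\rm und}$.*

*Proof:* (a) The lower bounds follow from Proposition 3 and $R\le R_c$.

Proposition 1 with $T=\max\{2,(qm)^{-1/2},q^{-2/5}\}$ gives $R_c(G)\lesssim\Phi_{\rm dir}$ for every $G$.

For undirected $G$, use Proposition 2 with $T=\max\{2,(qm)^{-1/2},(\Lambda^2/q)^{1/3}\}$. Then $\ln T\lesssim\Lambda$, and so $R(G)\lesssim\Phi_{\rm und}$.

On the complete graph, take $B_{ij}=1/m$ and $\alpha=1/T$. By Lemma 1, the risk is at most $qT+1/(mT)+T^{-2}$. The choice $T=\max\{2,(qm)^{-1/2},q^{-1/3}\}$ makes this $\lesssim\kappa+q^{2/3}$.

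(b) Let $\Phi$ denote the relevant function. It is increasing in $q$ and satisfies $\Phi(m,q/4)\ge\Phi(m,q)/4$. On the epoch $2^j\le k+1<2^{j+1}$, run the rule of part (a) for $q_j=q_02^{-j\mu}$. Its parameter $T_j$ tends to infinity. It also satisfies $T_j\lesssim1+q_j^{-1/2}=o(2^j)$, uniformly in $m$.

Let $M_j$ be the largest mean square error at the start of epoch $j$, and let $\Phi_j=\Phi(m,q_j)$. The errors at that time are uncorrelated with later noise, so Propositions 1 and 2 apply. They give
$$\frac{M_{j+1}}{\Phi_{j+1}}\le4e^{-2^{j+1}/(5T_j)}\,\frac{M_j}{\Phi_j}+C,\qquad\frac{M_0}{\Phi_0}\le\frac{M_0}{q_0}.$$
The coefficient of $M_j/\Phi_j$ tends to zero uniformly in $G$. Hence $M_j\le2C\Phi_j$ beyond an index that depends only on $q_0$, $\mu$ and $M_0$. Within such an epoch, every mean square error is at most $M_j+C\Phi_j\lesssim\Phi(m,q(k))$. ■

## IV. Conclusions

We determined the order of the smallest error that rule-of-thumb learning can guarantee to every agent, on both the worst and the best network of each size. For small $q$, the results identify the population sizes at which averaging matches a central observer up to a constant factor. With constant weights, this holds on every strongly connected network exactly when $m\lesssim q^{-1/5}$. With time-varying weights, it holds on every connected undirected network exactly when $m\lesssim q^{-1/3}\Lambda^{-4/3}$. It holds on no network when $m$ is of larger order than $q^{-1/3}$.

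The results have several limitations. The weights are chosen with knowledge of the network and of $q$, and Lemma 3 proves that good weights exist without giving an efficient way to compute them. The constant in Lemma 4 is extremely small, so the logarithmic lower bound is of asymptotic interest only. That bound also uses a signal weight common to all agents, and none of our lower bounds covers rules with negative weights or additional memory. Natural next questions are whether agent-specific signal weights can reduce the logarithm on the path, and which feature of an individual directed network places its optimal error between the exponents $3/5$ and $2/3$.
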